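# PAC-Bayesian Meta-Learning under Heavy Tails: From Certificates to Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning uses $n$ related datasets of size $m$ to learn a prior for future tasks. The PAC-Bayesian bound of Rothfuss et al. (2023) handles unbounded losses through sub-gamma conditions within and across tasks, and its price for learning the prior does not vanish as $m$ grows. We prove a bound that removes both restrictions. It holds for every base learner and uniformly over hyper-posteriors. For non-negative losses, it needs only a moment of order $p>1$. If priors are reweighted on the target task, the meta-level complexity is divided by $nm$ instead of $n$. We then prove a high-probability oracle inequality with no environment-level tail term, and we determine the minimax rate of heavy-tailed meta-learning up to universal constants, including its dependence on the confidence level. Sampling a prior from a hyper-posterior, as PACOH does, can miss this rate by a factor of order $m^{1-1/p}$. We also show that the earlier bound is false as stated for unbounded losses.

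**Keywords:** Meta-Learning, PAC-Bayes, Heavy Tails, Oracle Inequalities, Minimax Rates

## 1 Introduction

Meta-learning is most useful when data are expensive, and then related tasks are usually scarce too. Many applications involve regression or probabilistic prediction, where losses are unbounded and a few tasks can be far noisier than the rest. A useful guarantee should tolerate both a small number of tasks and heavy tails.

Rothfuss et al. (2023) bound the error on a new task by the empirical error, KL divergences at two levels, and two cumulant-generating functions (CGFs). Minimizing this bound gives the PAC-optimal hyper-posterior (PACOH). Their sub-gamma conditions exclude infinite variance and require a variance factor common to all tasks. Moreover, a hyper-posterior at divergence $k$ from the hyper-prior costs order $\sqrt{k/n}$ at best, however large the datasets are. Later fast-rate bounds, which need bounded losses, reduce this cost to $k/n$.

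We improve the theorem in three steps.

First, Theorem 1 is a certificate of the same form whose CGFs concern only the learner that is actually deployed. It covers losses of infinite variance. Its environment-level divergence involves only the part of the prior that is frozen before the target data arrive, and it disappears if nothing is frozen.

Second, Theorem 2 is a high-probability oracle inequality in which the environment-level CGF disappears as well.

Third, Theorem 3 shows that, under a $p$-th moment bound $\sigma^p$ with $1<p\le2$, the minimax excess error at confidence $1-\delta$ has order

$$
\sigma\min\left\{1,\ \frac Km+\frac{k+\min(k,m)\log(1/\delta)}{nm}\right\}^{1-1/p},
$$

where $K$ is the average task-level divergence. By Proposition 2, the deployment used by PACOH cannot improve on $\sigma\min\{1,k/n\}^{1-1/p}$ for any $m$.

## 2 Related work

### 2.1 PAC-Bayesian meta-learning

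The framework is due to Pentina and Lampert (2014) and Amit and Meir (2018). For bounded losses, Guan and Lu (2022), Rezazadeh (2022), and Zakerinia and Lampert (2025) give fast-rate certificates. Riou et al. (2023) give an oracle inequality in expectation with meta-level term $k/n$.

Zakerinia et al. (2024) also split the meta-level divergence in two. Their cheaper part serves only the analysis: whatever changes the deployed algorithm is still charged against $n$. In Theorem 1, the cheaper part does change the deployed algorithm.

### 2.2 Unbounded losses

Germain et al. (2016) use CGFs averaged under the prior. Keeping a hypothesis-dependent CGF inside the change of measure, as we do, goes back to Zhang (2006); see also Casado et al. (2024). Haddouche and Guedj (2023) treat heavy tails with supermartingales. These works concern a single task.

### 2.3 Connections to hierarchical Bayes and aggregation

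Reweighting priors by their evidence is standard in hierarchical Bayes, which Baxter (1997) analyzes under a correct model. Alquier et al. (2017) use online-to-batch conversion across tasks, with a cost of order $n^{-1/2}$. Aliakbarpour et al. (2024) give reductions between meta-learning and multi-task learning for classification.

Averaging successive posteriors is the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004). Our damped update is predictive recursion (Newton, 2002), also known as Soft-Bayes (Orseau et al., 2017). Lemma 2 adapts the shifted-loss argument of van der Hoeven et al. (2023).

Products of complexity and $\log(1/\delta)$ also appear in density estimation (Mourtada, 2025; Compton et al., 2026), and one of our lower bounds uses the same idea of an unseen rare event. The misspecified aggregation bound of Compton et al. concerns finite dictionaries and carries an extra $\log n$, so we prove the variant we need. That variant is a tool here. Our claims of novelty concern the meta-learning statements.

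## 3 Background: PAC-Bayesian Framework

### 3.1 Preliminaries and Notation

Let $l(h,z)$ be a real-valued loss. A task consists of a distribution $D$ drawn from an environment $\mathcal T$ and a dataset $S\sim D^m$. We observe the datasets $S_1,\dots,S_n$ of $n$ independent tasks. Write $\mathcal L(h,D)=\mathbb E_{z\sim D}\,l(h,z)$, and write $\hat{\mathcal L}(h,S)$ for the average loss on $S$. Both extend to distributions over $h$ by averaging. The symbol $\mathbb E_{D,S}$ integrates over a fresh task with everything else held fixed.

A *learner* $A$ maps a dataset to a distribution over hypotheses. Its transfer error is $\mathcal L(A,\mathcal T)=\mathbb E_{D,S}\,\mathcal L(A(S),D)$. A *base learner* $Q(S,P)$ also takes a prior $P$ as input. The hyper-prior $\mathcal P$ and hyper-posteriors $\mathcal Q$ are distributions over priors. Set

$$
\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}\,\mathcal L(Q(\cdot,P),\mathcal T),\qquad
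\hat{\mathcal L}(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,\hat{\mathcal L}(Q(S_i,P),S_i),
$$

$$
\mathcal K(\mathcal Q)=\mathrm{KL}(\mathcal Q\|\mathcal P)+\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,\mathrm{KL}(Q(S_i,P)\|P).
$$

Spaces are standard Borel and maps are measurable. The risks and CGF terms that occur are assumed finite, and bounds are asserted for those $\mathcal Q$ whose terms converge absolutely.

We repeatedly use the Donsker–Varadhan inequality

$$
\mathbb E_\rho f\le \mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^{f},\tag{1}
$$

which is an equality for $d\rho\propto e^f d\pi$.

### 3.2 The Bound of Rothfuss et al.

For $\lambda\ge\sqrt n$ and $\beta\ge\sqrt m$, their main theorem asserts that, with probability at least $1-\delta$, all $\mathcal Q$ satisfy

$$
\mathcal L(\mathcal Q,\mathcal T)\le\hat{\mathcal L}(\mathcal Q)+\frac{\mathcal K(\mathcal Q)}{n\beta}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{\lambda}+\bar\Psi^{\rm I}+\bar\Psi^{\rm II}+\frac{\log(1/\delta)}{\sqrt n}.\tag{2}
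$$

Here $\bar\Psi^{\rm I}$ bounds

$$
\frac m\beta\log\mathbb E_{P\sim\mathcal P}\,\mathbb E_{h\sim P}\,\mathbb E_{z\sim D}\,e^{\frac\beta m(\mathcal L(h,D)-l(h,z))}
$$

for every $D$. The term $\bar\Psi^{\rm II}$ bounds the analogous CGF of $-\mathcal L(Q(S,P),D)$ across tasks, at argument $\lambda/n$.

The proof factors an expectation over $h$ across data points that all share this $h$. The step can be avoided for bounded losses, where Hoeffding's lemma applies to each $h$ separately. In general, the conclusion fails.

**Proposition 1.** *There is a problem satisfying the sub-gamma conditions of Rothfuss et al. (2023) for which (2), with $\delta=0.1$, fails with probability at least $0.9$.*

Our CGF terms must therefore be defined differently. All proofs are in Appendix A.

## 4 PAC-Bayesian Bounds for Meta-Learning

### 4.1 Evidence-Weighted Learners

Fix a base learner and $\beta,\lambda>0$. Define the free energy and the evidence

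$$
F(S,P)=\hat{\mathcal L}(Q(S,P),S)+\tfrac1\beta\mathrm{KL}(Q(S,P)\|P),\qquad W(S,P)=e^{-\beta F(S,P)}.
$$

We assume that $F(S,\cdot)$ is finite and bounded below for each $S$. The lower bound is automatic for non-negative losses.

For a distribution $\mathcal R$ over priors, put $W(S,\mathcal R)=\mathbb E_{P\sim\mathcal R}W(S,P)$ and $F(S,\mathcal R)=-\frac1\beta\log W(S,\mathcal R)$. The *evidence-weighted learner* is

$$
A_{\mathcal R}(S)=\frac{\mathbb E_{P\sim\mathcal R}[\,W(S,P)\,Q(S,P)\,]}{W(S,\mathcal R)}.
$$

For the Gibbs base learner $Q(S,P)\propto e^{-\beta\hat{\mathcal L}(\cdot,S)}P$, the evidence is the generalized marginal likelihood $Z_\beta(S,P)=\mathbb E_{h\sim P}\,e^{-\beta\hat{\mathcal L}(h,S)}$. In that case $A_{\mathcal R}$ is the Gibbs learner with the mixture prior $\mathbb E_{P\sim\mathcal R}P$.

Fix a function $\xi$ such that

$$
\xi(h,D)\ge\frac m\beta\log\mathbb E_{z\sim D}\,e^{\frac\beta m(\mathcal L(h,D)-l(h,z))}.\tag{3}
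$$

For a learner $A$, let $G_A(D,S)=\mathbb E_{h\sim A(S)}[\mathcal L(h,D)-\xi(h,D)]$ and

$$
\Psi^{\rm I}(A)=\mathbb E_{D,S}\,\mathbb E_{h\sim A(S)}\,\xi(h,D),\qquad
\Psi^{\rm II}(A)=\frac n\lambda\log\mathbb E_{D,S}\,e^{\frac\lambda n(\mathbb E_{D,S}G_A-G_A)}.
$$

These terms average over tasks and involve only the hypotheses that $A$ outputs.

### 4.2 PAC-Bayesian Meta-Learning Bounds

Fix a map $\varphi$ on priors, which specifies the *frozen part*. For example, $\varphi(P)$ could be the feature extractor of a neural network prior. Let $\mathcal Q^\varphi$ be the law of $\varphi(P)$ under $\mathcal Q$, and let $\mathcal Q_u$ be the conditional law given $\varphi(P)=u$. Use the same notation for $\mathcal P$, and define

$$
\mathcal R_{u,t}(dP)\ \propto\ \mathcal P_u(dP)\prod_{i<t}W(S_i,P),\qquad t=1,\dots,n.
$$

To deploy $\mathcal Q$, draw $u\sim\mathcal Q^\varphi$, draw $t$ uniformly, and run $A_{\mathcal R_{u,t}}$. Let $\mathcal L^\varphi(\mathcal Q,\mathcal T)$, $\Psi^{\rm I}_{\mathcal Q}$ and $\Psi^{\rm II}_{\mathcal Q}$ be the averages over $(u,t)$ of this learner's transfer error and CGF terms.

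**Theorem 1.** *For every base learner, hyper-prior, map $\varphi$, and $\beta,\lambda>0$, with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$
\mathcal L^\varphi(\mathcal Q,\mathcal T)\le\hat{\mathcal L}(\mathcal Q)+\frac{\mathcal K(\mathcal Q)}{n\beta}+\frac{\mathrm{KL}(\mathcal Q^\varphi\|\mathcal P^\varphi)}{\lambda}+\underbrace{\Psi^{\rm I}_{\mathcal Q}+\Psi^{\rm II}_{\mathcal Q}+\Big(\frac1\lambda+\frac1{n\beta}\Big)\log\frac1\delta}_{=:C}.\tag{4}
$$

If $\varphi$ is the identity, then $\mathcal L^\varphi=\mathcal L$, and (4) is a valid replacement for (2) with the same deployed learner. If $\varphi$ is constant, the third term vanishes. A single meta-learner then satisfies the bound for all $\mathcal Q$ at once.

**Corollary 1 (Bounded and heavy-tailed losses).**

*(a) If $l\in[a,b]$, then (4) holds with $\Psi^{\rm I}_{\mathcal Q}+\Psi^{\rm II}_{\mathcal Q}$ replaced by $\big(\frac\beta{8m}+\frac\lambda{8n}\big)(b-a)^2$.*

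*(b) If $l\ge0$, then (4) holds, simultaneously for all $p\in(1,2]$, with this sum replaced by*

$$
\frac{M_p}{p}\Big[\Big(\frac\beta m\Big)^{p-1}+\Big(\frac\lambda n\Big)^{p-1}\Big].
$$

*Here $M_p$ is the $p$-th moment of the deployed learner's loss on a fresh point of a fresh task.*

Part (a) has the same CGF constants as the bounded-loss version of (2). For $\lambda\ge\sqrt n$ and constant $\varphi$, it removes $\mathrm{KL}(\mathcal Q\|\mathcal P)/\lambda$ and adds at most $\log(1/\delta)/(n\beta)$.

To read off a rate from part (b), let $\Lambda=\log(1/\delta)$ and fix budgets $\mathcal K_0,k_0,\sigma$. Choose

$$
\beta=\frac m\sigma\Big(\frac{\mathcal K_0+\Lambda}{nm}\Big)^{1/p},\qquad\lambda=\frac n\sigma\Big(\frac{k_0+\Lambda}n\Big)^{1/p}.
$$

Every $\mathcal Q$ with $\mathcal K(\mathcal Q)\le\mathcal K_0$, $\mathrm{KL}(\mathcal Q^\varphi\|\mathcal P^\varphi)\le k_0$ and $M_p\le\sigma^p$ then satisfies

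$$
\mathcal L^\varphi(\mathcal Q,\mathcal T)-\hat{\mathcal L}(\mathcal Q)\le2\sigma\Big(\frac{\mathcal K_0+\Lambda}{nm}\Big)^{1-1/p}+2\sigma\Big(\frac{k_0+\Lambda}n\Big)^{1-1/p}.\tag{5}
$$

Part (b) also gives fast rates. For $l\in[0,1]$ we have $M_2\le\mathcal L^\varphi$. Taking $\varphi$ constant, $\beta=m/2$ and $\lambda=n/2$ gives

$$
\mathcal L^\varphi(\mathcal Q,\mathcal T)\le2\hat{\mathcal L}(\mathcal Q)+\frac{4\mathcal K(\mathcal Q)}{nm}+\frac{8\Lambda}n.
$$

The coefficient of $\mathrm{KL}(\mathcal Q\|\mathcal P)$ is smaller by a factor of order $m$ than in the fast-rate certificates of Section 2.1.

**Corollary 2 (Closed form).** *For the Gibbs base learner, let $\hat{\mathcal Q}$ be uniform on the $n$ mixture priors obtained with constant $\varphi$. With probability at least $1-\delta$,*

$$
\mathcal L(\hat{\mathcal Q},\mathcal T)\le-\frac1{n\beta}\log\mathbb E_{P\sim\mathcal P}\prod_{i=1}^nZ_\beta(S_i,P)+C.
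$$

The corresponding term for PACOH is $-\frac1{sn\beta}\log\mathbb E_{\mathcal P}\prod_iZ_\beta(S_i,P)^s$ with $s=\lambda/(\lambda+n\beta)<1$. By Jensen's inequality, ours is strictly smaller unless the product is $\mathcal P$-almost surely constant.

### 4.3 Removing the Environment-Level Term

A certificate must estimate a mean across tasks, so it needs an environment-level term (Proposition 2(b)). Learning a good prior does not.

Given experts $\theta$ with positive evidence functions $W(\cdot,\theta)$, a *damped pass* with step $\gamma$ over datasets $X_1,X_2,\dots$ updates a distribution over experts by

$$
\rho_{t+1}(d\theta)=\Big(1-\gamma+\gamma\frac{W(X_t,\theta)}{W(X_t,\rho_t)}\Big)\rho_t(d\theta).
$$

Let $n\ge2$ and $N=\lfloor n/2\rfloor$. The meta-learner has three steps.

1. Run a damped pass over $S_1,\dots,S_N$, starting from $\mathcal P$, with step $1/(4\log(3/\delta))$. Call the first $N$ iterates $\mathcal R_1,\dots,\mathcal R_N$.
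2. Treat these iterates as $N$ experts with evidence $W(\cdot,\mathcal R_j)$. Run a damped pass over $S_{N+1},\dots,S_{2N}$, starting from uniform weights, with step $1/2$. Its first $N$ iterates define mixtures $\mathcal R'_1,\dots,\mathcal R'_N$.
3. Output $\hat A=A_{\hat{\mathcal R}}$, where $\hat{\mathcal R}=\frac1{2N}\sum_{t=1}^N(\mathcal R_t+\mathcal R'_t)$.

**Theorem 2.** *For every base learner and environment, with probability at least $1-\delta$,*

$$
\mathcal L(\hat A,\mathcal T)\le\inf_{\mathcal Q}\left\{\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{D,S}F(S,P)+\frac{8(\mathrm{KL}(\mathcal Q\|\mathcal P)+1)\log(3/\delta)}{N\beta}\right\}+\Psi^{\rm I}(\hat A).
$$

*It suffices that $\xi$ satisfy (3) for a shifted loss $l(h,z)-l_0(D,z)$, where $l_0$ is any integrable function.*

The theorem covers variational base learners as well as exact ones. To interpret it, call $(\mathcal Q,(Q_{D,P}))$ a *$(k,K)$-comparator* if

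$$
\mathrm{KL}(\mathcal Q\|\mathcal P)\le k,\qquad\mathbb E_{P\sim\mathcal Q}\,\mathbb E_D\,\mathrm{KL}(Q_{D,P}\|P)\le K.
$$

The posteriors $Q_{D,P}$ may depend on the true task distribution. The comparator's error is $L^\circ=\mathbb E_{P\sim\mathcal Q}\,\mathbb E_D\,\mathcal L(Q_{D,P},D)$.

**Corollary 3.** *Use the Gibbs base learner, fix a $(k,K)$-comparator, and put $\Gamma=K+8(k+1)\log(3/\delta)/N$. With probability at least $1-\delta$,*

$$
\mathcal L(\hat A,\mathcal T)\le L^\circ+\Gamma/\beta+\Psi^{\rm I}(\hat A).\tag{6}
$$

*(a) If $\mathcal L(h,D)-l(h,z)$ is sub-gamma with parameters $(s^2(D),c)$ for each $h$ and $D$, and $\beta<m/c$, the last term may be replaced by $\beta\,\mathbb E_D s^2(D)/(2(m-c\beta))$.*

*(b) Let $l\in[0,1]$, let $h_D$ minimize $\mathcal L(\cdot,D)$, and put $L^*=\mathbb E_D\mathcal L(h_D,D)$. Suppose $\Delta=l(h,z)-l(h_D,z)$ always satisfies $\mathbb E_z\Delta^2\le c\,\mathbb E_z\Delta$, with $c\ge1$. Then, for $\beta=m/(2c)$,*

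$$
\mathcal L(\hat A,\mathcal T)-L^*\le2(L^\circ-L^*)+4c\,\Gamma/m.
$$

In part (a), risks need only be integrable across tasks. Part (b) is the Bernstein setting of Riou et al. (2023). Their meta-level term has order $k/n$ in expectation, whereas ours has order $(k+1)\log(3/\delta)/(nm)$ with high probability.

## 5 Minimax Rates: Reweighting vs. Sampling Priors

A *problem* consists of a data space, a hypothesis space, a non-negative loss and a hyper-prior. Call an environment *$(p,\sigma)$-regular* if

$$
\mathbb E_{D\sim\mathcal T}\,\sup_h\,\mathbb E_{z\sim D}\,l(h,z)^p\le\sigma^p.
$$

The moments of individual tasks may be arbitrarily large. Let $L^*_{k,K}$ be the infimum of $L^\circ$ over $(k,K)$-comparators.

Throughout this section, $p\in(1,2]$, $\sigma>0$, $k\ge1$, $K\ge0$ and $e^{-n}\le\delta<1/9$. Put

$$
a=\frac Km+\frac k{nm}+\frac{\min(k,m)\log(1/\delta)}{nm},\qquad\varepsilon=\sigma\min(1,a)^{1-1/p}.
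$$

**Theorem 3 (Minimax rate).**

*(a) For every problem there is a meta-learner whose output $A$ satisfies $\mathcal L(A,\mathcal T)\le L^*_{k,K}+73\,\varepsilon$ with probability at least $1-\delta$ in every $(p,\sigma)$-regular environment.*

*(b) There is a finite problem such that, for every meta-learner, some $(p,\sigma)$-regular environment has $L^*_{k,K}=0$ while $\mathcal L(A,\mathcal T)\ge\varepsilon/96$ with probability greater than $\delta$.*

For fixed $n,k,K,\delta$, the rate tends to zero as $m\to\infty$. The next result shows that this is impossible both for the original deployment and for certificates.

**Proposition 2.**

*(a) There is a finite problem with the following property. Take any base learner with $Q(S,P)\ll P$ and any rule that outputs a hyper-posterior $\mathcal Q\ll\mathcal P$. Then some $(p,\sigma)$-regular environment has $L^*_{k,0}=0$ while, with probability at least $1/6$,*

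$$
\mathcal L(\mathcal Q,\mathcal T)\ge\tfrac1{23}\,\sigma\min(1,k/n)^{1-1/p}.
$$

*(b) There is a finite problem with the following property. Suppose a function of $S_1,\dots,S_n$ bounds the transfer error of some meta-learner with probability at least $1-\delta$ in every $(p,\sigma)$-regular environment. Then it is at least $\frac14\sigma(\log(1/\delta)/n)^{1-1/p}$ on a sample where all losses vanish.*

Part (a) covers PACOH for every $\lambda$ and $\beta$. For $k\le n$ and fixed $\delta$, its error exceeds the minimax rate by a factor of order $m^{1-1/p}$. Part (b) shows that the confidence term in (5) has the correct order.

## 6 Summary and Critical Discussion

We repaired the bound of Rothfuss et al. (2023), extended it to heavy-tailed losses, and showed that its environment-level divergence is needed only for the frozen part of the prior. Reweighting priors on the target task attains the minimax rate.

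This has costs. Unless $\varphi$ is the identity, the deployed learner must evaluate evidences on the target task, and we do not analyze approximations to that step. Numerical use of Corollary 1(b) requires a known bound on $M_p$. The meta-learner in Theorem 3 is tuned using $p,\sigma,k,K$ and $\delta$, and we leave adaptation to these parameters open. The constants are not optimized, and we report no experiments.

## Appendix A. Proofs and Derivations

### A.1 Proof of Proposition 1

Take $n=m=10^4$ and $\lambda=\beta=100$. There is one task distribution, under which $z=10^9$ with probability $10^{-9}$ and $z=0$ otherwise. Let $l(h_0,z)=0$ and $l(h_1,z)=z$. The hyper-prior is a point mass at the prior with $P(h_1)=10^{-9}$. The base learner always returns $h_1$, and $\mathcal Q=\mathcal P$.

The risk is always $1$, so we may take $\bar\Psi^{\rm II}=0$. Under $h\sim P$ and $z\sim D$, the variable $\mathcal L(h,D)-l(h,z)$ is centered, is at most $1$, and has variance at most $1$. By Bernstein's moment-generating function bound, it is sub-gamma with parameters $(1,1/3)$. We may therefore take $\bar\Psi^{\rm I}\le0.006$.

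With probability at least $0.9$, all $10^8$ observations are zero. The right side of (2) is then at most

$$
\frac{\log10^9}{100}+0.006+\frac{\log10}{100}<\frac14,
$$

while its left side is $1$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *For fixed $\mathcal R$ and $D$, we have $\mathbb E_{S\sim D^m}\exp\big(\beta[G_{A_{\mathcal R}}(D,S)-F(S,\mathcal R)]\big)\le1$.*

*Proof.* Put $v(h)=\mathcal L(h,D)-\xi(h,D)$. For each $P$, inequality (1) gives

$$
W(S,P)\,e^{\beta\,\mathbb E_{Q(S,P)}v}\le\mathbb E_{h\sim P}\,e^{\beta(v(h)-\hat{\mathcal L}(h,S))}.
$$

Integrate over $P\sim\mathcal R$. Apply Jensen's inequality under the probability measure $W(S,P)\mathcal R(dP)/W(S,\mathcal R)$. It shows that the left side is at least $W(S,\mathcal R)e^{\beta G_{A_{\mathcal R}}(D,S)}$.

For each fixed $h$, independence of the data points and (3) give $\mathbb E_S\,e^{\beta(v(h)-\hat{\mathcal L}(h,S))}\le1$. Tonelli's theorem finishes the proof. ∎

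**Step 1 (One task).** For fixed $\mathcal R$, write $G=G_{A_{\mathcal R}}$ and

$$
J(\mathcal R)=\mathcal L(A_{\mathcal R},\mathcal T)-\Psi^{\rm I}(A_{\mathcal R})-\Psi^{\rm II}(A_{\mathcal R}).
$$

By definition, $\mathbb E_{D,S}\,e^{\frac\lambda n(J(\mathcal R)-G)}=1$. Define $\nu$ by $1/\nu=1/\beta+n/\lambda$. Lemma 1 and Hölder's inequality, with exponents $\beta/\nu$ and $\lambda/(n\nu)$, give

$$
\mathbb E_{D,S}\,e^{\nu(J(\mathcal R)-F(S,\mathcal R))}\le1.
$$

**Step 2 (All tasks).** Put $\Delta(u)=\sum_{t=1}^n[J(\mathcal R_{u,t})-F(S_t,\mathcal R_{u,t})]$. Since $\mathcal R_{u,t}$ depends only on $S_1,\dots,S_{t-1}$, successive conditioning gives $\mathbb E\,e^{\nu\Delta(u)}\le1$ for each $u$.

By Markov's inequality, $\mathbb E_{u\sim\mathcal P^\varphi}\,e^{\nu\Delta(u)}\le1/\delta$ with probability at least $1-\delta$. On this event, (1) shows that all $\mathcal Q$ satisfy

$$
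\frac1n\mathbb E_{u\sim\mathcal Q^\varphi}\Delta(u)\le\Big(\frac1\lambda+\frac1{n\beta}\Big)\Big(\mathrm{KL}(\mathcal Q^\varphi\|\mathcal P^\varphi)+\log\frac1\delta\Big).\tag{7}
$$

**Step 3 (Telescoping).** The factors $W(S_t,\mathcal R_{u,t})$ are ratios of successive normalizing constants. Together with (1), this gives

$$
\sum_tF(S_t,\mathcal R_{u,t})=-\frac1\beta\log\mathbb E_{\mathcal P_u}\prod_iW(S_i,P)\le\sum_i\mathbb E_{\mathcal Q_u}F(S_i,P)+\frac{\mathrm{KL}(\mathcal Q_u\|\mathcal P_u)}\beta.
$$

Average over $u\sim\mathcal Q^\varphi$, divide by $n$, and add the result to (7). The chain rule

$$
\mathrm{KL}(\mathcal Q\|\mathcal P)=\mathrm{KL}(\mathcal Q^\varphi\|\mathcal P^\varphi)+\mathbb E_{u\sim\mathcal Q^\varphi}\mathrm{KL}(\mathcal Q_u\|\mathcal P_u)
$$

and the definition of $F$ yield (4). ∎

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1(a), Hoeffding's lemma allows $\xi=\beta(b-a)^2/(8m)$. Then $G_A$ lies in an interval of length $b-a$, and a second application bounds $\Psi^{\rm II}(A)$.

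For part (b), integrating $1-e^{-x}\le x^{p-1}$ gives $e^{-x}\le1-x+x^p/p$ for $x\ge0$. Hence, for $X\ge0$ and $s>0$,

$$
\frac1s\log\mathbb E\,e^{s(\mathbb EX-X)}\le\frac{s^{p-1}}p\,\mathbb EX^p.\tag{8}
$$

Take equality in (3). Applying (8) with $X=l(h,z)$ bounds $\Psi^{\rm I}$. Moreover,

$$
\mathcal L(h,D)-\xi(h,D)=-\tfrac m\beta\log\mathbb E_z\,e^{-\beta l(h,z)/m}\in[0,\mathcal L(h,D)].
$$

Thus $0\le G_A\le\mathcal L(A(S),D)$. Applying (8) with $X=G_A$, followed by Jensen's inequality, bounds $\Psi^{\rm II}$.

For Corollary 2, note that with constant $\varphi$ neither $C$ nor the left side of (4) depends on $\mathcal Q$. Minimize the remaining terms using the equality case of (1). ∎

### A.4 Proof of Theorem 2

**Lemma 2.** *Run a damped pass with step $\gamma\in(0,1/2]$ over independent copies $X_1,\dots,X_N$ of $S$. Fix a distribution $\rho$ over experts and put*

$$
k_t=\mathrm{KL}(\rho\|\rho_t),\qquad\log g(S)=\mathbb E_\rho\log W(S,\theta),\qquad r_t(S)=\log\frac{g(S)}{W(S,\rho_t)}.
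$$

*Suppose that $k_1<\infty$ and that $\log g$ is almost surely finite. Then $r_t\le k_t$. For fixed $B\ge2$ and $\Lambda>0$, with probability at least $1-e^{-\Lambda}$, all $t\le N$ satisfy*

$$
\sum_{s\le t}\mathbb E_{D,S}\min(r_s,B)\le\frac{k_1-k_{t+1}}\gamma+2B\Lambda.
$$

*Proof.* The bound $r_t\le k_t$ is (1). Let $\chi_\gamma(r)=\gamma^{-1}\log(1-\gamma+\gamma e^r)$. This function is increasing and convex in $r$, and non-increasing in $\gamma$. Since $\rho_{t+1}\ge(1-\gamma)\rho_t$, every $k_t$ is finite. Jensen's inequality gives

$$
k_t-k_{t+1}=\gamma\,\mathbb E_\rho\,\chi_\gamma\Big(\log\frac{W(X_t,\theta)}{W(X_t,\rho_t)}\Big)\ge\gamma\,\chi_\gamma(r_t(X_t)).\tag{9}
$$

Put $\eta=1/(2B)$. We claim that

$$
e^{-\eta\chi_\gamma(r)}\le1-\eta\min(r,B)\qquad\text{for all real }r.\tag{10}
$$

By monotonicity, it suffices to show that $H(r)=\chi_{1/2}(r)+\eta^{-1}\log(1-\eta r)$ is non-negative for $r\le B$. The derivative $H'$ has the sign of $1-e^{-r}-r/B$. This expression is concave and vanishes at $0$ with positive slope. It is therefore negative on $(-\infty,0)$, and first positive and then negative on $(0,\infty)$. Hence $H\ge\min\{H(0),H(B)\}$ on $(-\infty,B]$. Finally, $H(0)=0$ and $H(B)=2\log\frac{1+e^B}{2^{B+1}}\ge0$ for $B\ge2$. This proves (10).

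Let $e_s=\mathbb E_{D,S}\min(r_s,B)\in[-\infty,B]$, which is determined by $X_1,\dots,X_{s-1}$. By (10) and $1-x\le e^{-x}$, the process

$$
\exp\Big(\eta\sum_{s\le t}\big[e_s-\chi_\gamma(r_s(X_s))\big]\Big)
$$

is a non-negative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. Summing (9) finishes the proof. ∎

We also use the following inequality, valid for real $y,c$ and $v>0$:

$$
\min(y,c-1)\le\min(y-\log v,\,c)+v-1.\tag{11}
$$

It holds because $y-\log v+v-1\ge y$ and $c+v-1\ge c-1$.

Fix $\mathcal Q$ with $k=\mathrm{KL}(\mathcal Q\|\mathcal P)<\infty$ and $F$ integrable. Put $\Lambda=\log(3/\delta)\ge1$ and $B=2k+3$. In this proof, $\mathbb E$ means $\mathbb E_{D,S}$. Let $f_t,f'_t,\hat f$ be the evidence functions of $\mathcal R_t,\mathcal R'_t,\hat{\mathcal R}$. Define $g,r_t,k_t$ as in Lemma 2 for the first pass, with $\rho=\mathcal Q$.

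**Step 1 (Three applications of Lemma 2).** Let $\tau$ be the first $t<N$ with $k_{t+1}>B$, or $N$ if there is none. This is a stopping time, and $r_t\le B$ for $t\le\tau$. Put

$$
x=\log\frac N\tau,\quad B_2=x+2,\quad B_1=B+B_2,\quad g'=\prod_{t\le\tau}f_t^{1/\tau},\quad r'_t=\log\frac{g'}{f'_t}.
$$

Each of the following holds with probability at least $1-\delta/3$:

$$
\omega:=\sum_{t\le\tau}\mathbb E\,r_t\le4\Lambda(k-k_{\tau+1})+2B\Lambda,\tag{12}
$$

$$
\sum_{\tau<t\le N}\mathbb E\min(r_t,B_1)\le4\Lambda k_{\tau+1}+2B_1\Lambda,\tag{13}
$$

$$
\sum_{t\le N}\mathbb E\min(r'_t,B_2)\le2x+2B_2\Lambda.\tag{14}
$$

Inequality (12) is Lemma 2 at time $\tau$. For (13), condition on $\tau,S_1,\dots,S_\tau$ and apply the lemma to the rest of the first pass. For (14), condition on the first pass and take $\rho$ uniform on the first $\tau$ experts; its divergence from the uniform weights is $x$. We work on the intersection of the three events.

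**Step 2 (Removing the truncation).** The arithmetic–geometric mean inequality gives $\hat f\ge\frac\tau{2N}g'$. Also, $\log(g/g')=\frac1\tau\sum_{t\le\tau}r_t\le B$. Therefore

$$
\log(g'/\hat f)\le B_2-1,\qquad\log(g/\hat f)\le B_1-1.
$$

For each $t\le N$, apply (11) with $(y,c,v)=(\log(g/\hat f),B_1,f_t/\hat f)$ and with $(y,c,v)=(\log(g'/\hat f),B_2,f'_t/\hat f)$. The $2N$ terms $v-1$ sum to zero. Sum these inequalities, add $N\log(g/g')$ to both sides, and integrate:

$$
2N\,\mathbb E\log\frac g{\hat f}\le\sum_{t\le N}\mathbb E\min(r_t,B_1)+\sum_{t\le N}\mathbb E\min(r'_t,B_2)+e^x\omega.
$$

All integrands are bounded above, so the expectations are well defined.

If $\tau=N$, then $x=0$, and the right side is at most $2\omega+4\Lambda\le16(k+1)\Lambda$.

If $\tau<N$, then $k_{\tau+1}>B$, so (12) gives $\omega\le-6\Lambda$. Using (12)–(14) and $e^x\ge1+x$, the right side is at most

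$$
4\Lambda k+2(B+B_1+B_2)\Lambda+2x-6\Lambda(1+x)=(12k+14)\Lambda+2x(1-\Lambda).
$$

This is also at most $16(k+1)\Lambda$. In both cases, $\mathbb E\log(g/\hat f)\le8(k+1)\Lambda/N$.

**Step 3 (From free energy to risk).** By Lemma 1 and Jensen's inequality, $\mathbb E[G_{A_{\mathcal R}}-F(S,\mathcal R)]\le0$ for every $\mathcal R$. Since $\log g=-\beta\,\mathbb E_{\mathcal Q}F(S,P)$, this reads

$$
\mathcal L(A_{\mathcal R},\mathcal T)-\Psi^{\rm I}(A_{\mathcal R})\le\mathbb E_{\mathcal Q}\,\mathbb E\,F(S,P)+\frac1\beta\,\mathbb E\log\frac{g(S)}{W(S,\mathcal R)}.\tag{15}
$$

Taking $\mathcal R=\hat{\mathcal R}$ proves the bound for the fixed $\mathcal Q$. The expression inside the infimum is deterministic, and the algorithm does not depend on $\mathcal Q$. Along a sequence whose values decrease to the infimum, the events on which the bound holds are nested. Their intersection therefore has probability at least $1-\delta$.

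Finally, subtract $l_0(D,z)$ from the loss while keeping the base learner fixed. This multiplies $W(S,P)$ by a factor independent of $P$, so $A_{\mathcal R}$ is unchanged. For a given $\xi$, it changes $G-F$ by a variable of mean zero. Lemma 1 for the shifted loss thus gives (15) again. ∎

### A.5 Proof of Corollary 3

The Gibbs posterior minimizes the free energy, so

$$
F(S,P)\le\hat{\mathcal L}(Q_{D,P},S)+\mathrm{KL}(Q_{D,P}\|P)/\beta.
$$

Taking expectations gives

$$
\mathbb E_{\mathcal Q}\,\mathbb E_{D,S}F(S,P)\le L^\circ+K/\beta.\tag{16}
$$

Theorem 2 now yields (6). For part (a), the sub-gamma condition allows $\xi=\beta s^2(D)/(2(m-c\beta))$.

For part (b), take $l_0(D,z)=l(h_D,z)$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the right side of (3) for the shifted loss is at most $\frac\beta m\mathbb E_z\Delta^2\le\frac12\mathbb E_z\Delta$. We may thus take $\Psi^{\rm I}(\hat A)=\frac12(\mathcal L(\hat A,\mathcal T)-L^*)$ in (6) and rearrange. ∎

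### A.6 Proof of Theorem 3

Write $\Lambda=\log(1/\delta)$.

**Upper bound.** Every learner has transfer error at most $\sigma$, so assume $a\le1$. Use the Gibbs base learner with $\beta=ma^{1/p}/\sigma$. Then $ma/\beta=\varepsilon$, and (8) gives $\Psi^{\rm I}(A)\le\varepsilon$ for every $A$. By the nested-events argument in A.4, it suffices to treat a fixed comparator.

*Case $k\le m$.* Use $\hat A$. Since $\log(3/\delta)\le\frac32\Lambda$ and $N\ge n/3$, we have $\Gamma\le K+72k\Lambda/n\le72ma$. Inequality (6) gives the claim.

*Case $k>m$.* Run one damped pass with step $1/2$ over all $n$ datasets, starting from $\mathcal P$. Output $A_{\bar{\mathcal R}}$, where $\bar{\mathcal R}$ is the average of the first $n$ iterates. Let $g$ be as in Lemma 2 for $\rho=\mathcal Q$, and put

$$
y=\log\frac{g}{W(\cdot,\bar{\mathcal R})},\qquad B=2+\beta\sigma(n/\Lambda)^{1/p}.
$$

Average (11) over $v=W(\cdot,\rho_t)/W(\cdot,\bar{\mathcal R})$ and apply Lemma 2. With probability at least $1-\delta$,

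$$
\mathbb E_{D,S}\min(y,B-1)\le(2k+2B\Lambda)/n.
$$

Because $l\ge0$, we have $g\le1$. Jensen's inequality then gives $y\le\beta Y$, where $Y=\mathbb E_{P\sim\bar{\mathcal R}}\,\hat{\mathcal L}(P,S)$ satisfies $\mathbb E_{D,S}Y^p\le\sigma^p$. Hence

$$
\mathbb E_{D,S}(y-B+1)_+\le\frac{(\beta\sigma)^p}{(B-1)^{p-1}}\le\beta\sigma(\Lambda/n)^{1-1/p}.
$$

In this case $\Lambda/n\le a$. By (15) and (16),

$$
\mathcal L(A_{\bar{\mathcal R}},\mathcal T)-L^\circ\le\frac{K+(2k+4\Lambda)/n}\beta+3\sigma\Big(\frac\Lambda n\Big)^{1-1/p}+\varepsilon\le8\varepsilon.
$$

**Lower bound.** Take hypotheses $h\in\{0,1\}^d$, data $z=(x,y)\in\{0,\dots,d\}\times\{0,1\}$, and the loss

$$
l(h,z)=V\,\mathbf 1\{x\ne0,\ h_x\ne y\}.\tag{17}
$$

With probability $1-q$, a task is *null*, meaning the point mass at $(0,0)$. Otherwise it is $D_b$, which puts mass $w$ on each point $(x,b_x)$ with $1\le x\le d$ and the remaining mass on $(0,0)$.

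Set $\alpha=qdw$ and $V=\sigma\alpha^{-1/p}$, so that the environment is $(p,\sigma)$-regular. Choose the parameters according to the largest of the three terms of $a$:

| Largest term | $d$ | $q$ | $w$ |
|---|---|---|---|
| first | $\lceil\min(K,m)\rceil$ | $\min(K,m)/d$ | $1/(2m)$ |
| second | $\min(\lfloor k\rfloor,nm)$ | $1$ | $1/(4nm)$ |
| third | $\min(\lfloor k\rfloor,m)$ | $1-\delta^{1/(2n)}$ | $1/(2m)$ |

In every case, $dw\le1/2$ and $(1-w)^m\ge1/2$. Since $\lfloor k\rfloor\ge k/2$ and $1-\delta^{1/(2n)}\ge\Lambda/(3n)$, we also have $\alpha\ge\min(1,a)/36$. Thus $V\alpha\ge\varepsilon/6$, and it suffices to force an error of at least $V\alpha/16$.

*First case.* Draw $b$ uniformly and afresh for each task. Let $\mathcal P$ be the point mass at the uniform prior. The comparator returns $b$ on $D_b$ and the prior on null tasks. It has zero error and average divergence $qd\log2\le K$.

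If a test input $x\ne0$ is absent from the target dataset, any learner errs on it with probability $1/2$. Its transfer error is therefore at least $V\alpha(1-w)^m/2\ge V\alpha/4$.

*Second and third cases.* Let all tasks share $b$, and let $\mathcal P$ be uniform on the $2^d$ point-mass priors. Since $d\log2\le k$, we have $L^*_{k,K}=0$. Draw $b$ uniformly, and let $U\subseteq\{1,\dots,d\}$ be the set of inputs absent from $S_1,\dots,S_n$.

In the second case, $\mathbb E(d-|U|)\le d/4$, so $|U|\ge d/2$ with probability at least $1/2$. In the third case, all observed tasks are null with probability $\sqrt\delta$, and then $|U|=d$.

Condition on the observed data and on the meta-learner's internal randomness. The bits $(b_x)_{x\in U}$ remain uniform. Let $E(b)$ be the part of the transfer error due to test inputs that lie in $U$ and are absent from the target dataset. Then

$$
0\le E(b)\le E_{\max}:=Vq|U|w(1-w)^m,
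$$

and the conditional mean of $E(b)$ is $E_{\max}/2$. Hence $E(b)\ge E_{\max}/4$ with conditional probability at least $1/3$.

When $|U|\ge d/2$, this gives an error of at least $V\alpha/16$. The overall probability is at least $1/6$ in the second case and $\sqrt\delta/3$ in the third. Both exceed $\delta$. Some fixed $b$ attains at least the average probability. ∎

### A.7 Proof of Proposition 2

(a) Use the loss (17) with $d=\min(\lfloor k\rfloor,n)$, and let $\mathcal P$ be uniform on the point-mass priors. For each $x\in\{1,\dots,d\}$, a task is the point mass at $(x,b_x)$ with probability $1/(4n)$. Otherwise it is null. Put $\alpha=d/(4n)\ge\min(1,k/n)/8$ and $V=\sigma\alpha^{-1/p}$. The environment is regular, and $L^*_{k,0}=0$.

Since $\mathcal Q\ll\mathcal P$ and $Q(S,P)\ll P$, the deployed hypothesis does not depend on the target dataset. Draw $b$ uniformly and define $U$ as in A.6. Again $|U|\ge d/2$ with probability at least $1/2$.

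The error due to inputs in $U$ is at most $V|U|/(4n)$, and its conditional mean is half that value. As in A.6, with overall probability at least $1/6$ it is at least

$$
V\alpha/8\ge\sigma\min(1,k/n)^{1-1/p}/23.
$$

Fixing a suitable $b$ proves the claim.

(b) Use (17) with $d=1$, $q=1-\delta^{1/(2n)}$ and $V=\sigma q^{-1/p}$. With probability $q$, a task is uniform on $\{(1,0),(1,1)\}$. Otherwise it is null. This environment is regular, and every learner has transfer error

$$
qV/2\ge\tfrac14\,\sigma\big(\log(1/\delta)/n\big)^{1-1/p}.
$$

The all-null sample has probability $\sqrt\delta>\delta$. A valid certificate must therefore be at least $qV/2$ on that sample. ∎
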